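# PAC-Bayes at the Gaussian limit: optimal generalisation bounds with unbounded losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a PAC-Bayesian bound for unbounded losses under the hypothesis-dependent range (HYPE) condition of Haddouche, Guedj, Rivasplata and Shawe-Taylor. Their theorem involves an exponential moment of the squared range and a tuning parameter. Our bound needs neither: it is an integral of Gaussian quantiles against the range-weighted posterior density. It has the best leading constant, contains no logarithm of the sample size, and is optimal up to a universal factor in the confidence level. It implies a Kullback–Leibler bound that uses the range through its posterior mean and a reweighting of the posterior. For flat posteriors it goes below every bound based on that divergence alone. We give matching lower bounds and an application to linear regression.

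## 1 Introduction

PAC-Bayes theory bounds the generalisation gap of a randomised predictor, simultaneously for all posteriors (McAllester, 1999; Maurer, 2004). Its classical results assume a bounded loss. Haddouche et al. (2020) allowed the loss of each predictor $h$ to have its own range $K(h)$. The price was an exponential moment of $K^2$ under the prior and a parameter to be fixed before seeing the data.

Later work has lowered this price. Supermartingale methods move the moment condition from the prior to the posterior (Haddouche and Guedj, 2023; Chugg et al., 2023). The parameter can be optimised at a logarithmic cost (Rodríguez-Gálvez et al., 2024; Casado et al., 2024). Under HYPE, with $m$ observations, Casado et al. bound the gap by

$$
\sqrt{\mathbb E_Q[K^2]\,\frac{\mathrm{KL}(Q\|P)+\log(m/\delta)}{2(m-1)}}. \tag{1}
$$

For bounded losses, Kuzborskij et al. (2024) showed that the KL divergence itself can be improved. All these bounds remain weaker than what is known for a single predictor, whose gap has a Gaussian tail up to a constant factor (Pinelis, 1994; Talagrand, 1995). Langford (2002) and Foong et al. (2021) asked whether PAC-Bayes bounds must lose against such test-set bounds.

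We show that, among bounds using only the range, uniformity over posteriors costs no more than a constant factor in $\delta$.

**Contributions.** (i) We prove that with probability $1-\delta$, the distribution of the normalised gap under the prior has a Gaussian tail at all thresholds at once, up to a factor $C_0/\delta$ with $C_0$ universal. (ii) We derive a PAC-Bayesian bound under HYPE, compare it with earlier bounds and prove that it is sharp.

**Outline.** Section 2 fixes notation and recalls the theorem we improve. Section 3 states our bound, and Section 4 turns it into closed forms. Section 5 treats bounded losses and lower bounds, and Section 6 treats linear regression. Appendix A discusses the closest work. Appendix B proves the tail inequality.

## 2 Notation

Let $\mathcal H$ be a set of predictors and $\ell:\mathcal H\times\mathcal Z\to\mathbb R^+$ a measurable loss. The sample $\mathcal S=(z_1,\dots,z_m)$ is i.i.d. with law $\mu$. We write

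$$
R(h)=\mathbb E_\mu\,\ell(h,z),\qquad R_m(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \Delta(h)=R(h)-R_m(h).
$$

A prior $P$ is a probability measure on $\mathcal H$ that does not depend on $\mathcal S$. The symbols $\mathbb E_P,\mathbb E_Q$ denote averages over $h$, while $\mathbb P,\mathbb E$ refer to all other randomness.

**Definition 2.1** (Haddouche et al., 2020). Let $K:\mathcal H\to(0,\infty)$ be measurable. The loss is HYPE$(K)$ compliant if $\ell(h,z)\le K(h)$ for all $h$ and $z$.

**Theorem 2.2** (Haddouche et al., 2020, Theorem 3.4). *Assume HYPE$(K)$ and fix $P$, $\alpha\in\mathbb R$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ equivalent to $P$ satisfies*

$$
\mathbb E_Q\Delta\le\frac1{m^\alpha}\left(\mathrm{KL}(Q\|P)+\log\frac1\delta+\log\mathbb E_P\exp\frac{K^2}{2m^{1-2\alpha}}\right).
$$

Throughout, $G$ is a standard Gaussian variable, and $q(v)$ is defined for $v\in(0,1]$ by $\mathbb P(|G|>q(v))=v$. Uniformly in $v\le1/e$,

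$$
\tfrac12q(v)^2=\log\tfrac1v-\tfrac12\log\log\tfrac1v+O(1). \tag{2}
$$

For $f\ge0$ on $\mathcal H$, we write $f^*$ for the nonincreasing function on $(0,1)$ whose law under Lebesgue measure is the law of $f$ under $P$.

## 3 A PAC-Bayesian bound via Gaussian quantiles

The object to control is the normalised gap

$$
Z_h=2\sqrt m\,\Delta(h)/K(h).
$$

**Theorem 3.1.** *There is a universal constant $C_0\ge1$ with the following property. Assume HYPE$(K)$ and fix $m\ge1$, $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
P\{h:|Z_h|>t\}\le\frac{C_0}{\delta}\,\mathbb P(|G|>t)\qquad\text{for all }t\ge0. \tag{3}
$$

The proof is in Appendix B. For one fixed $t$, (3) follows from Markov's inequality and the single-predictor tail bound. A union bound over thresholds would replace $C_0$ by a factor of order $\sqrt m$. The theorem removes this factor, however the losses of different predictors depend on each other.

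Our main result follows.

**Theorem 3.2.** *Assume HYPE$(K)$ and fix $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q\ll P$ satisfies*

$$
\mathbb E_Q|\Delta|\le\frac1{2\sqrt m}\int_0^1\Big(K\frac{dQ}{dP}\Big)^{*}(u)\;q\Big(\frac{\delta u}{C_0}\Big)\,du. \tag{4}
$$

*Proof.* Inequality (3) gives $|Z|^*(u)\le q(\delta u/C_0)$. With $f=K\,dQ/dP$, the Hardy–Littlewood rearrangement inequality gives $2\sqrt m\,\mathbb E_Q|\Delta|=\mathbb E_P[f|Z|]\le\int_0^1f^*|Z|^*$. ∎

The right-hand side of (4) is finite as soon as $\mathbb E_Q\big[K\sqrt{\log(e+K\,dQ/dP)}\big]<\infty$. No moment of $K$ under the prior is needed, nor is $P\ll Q$.

## 4 PAC-Bayesian bounds with a reweighted posterior

When $\mathbb E_QK<\infty$, define the probability measure $Q_K$ by $dQ_K=K\,dQ/\mathbb E_QK$.

**Corollary 4.1.** *On the event (3), the following hold for every $Q\ll P$ with $\mathbb E_QK<\infty$.*

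*(a)*
$$
\mathbb E_Q|\Delta|\le\mathbb E_Q[K]\,\sqrt{\frac{\mathrm{KL}(Q_K\|P)+\log(2C_0/\delta)}{2m}}.
$$

*(b) If $dQ_K/dP\le e^D$, then*
$$
\mathbb E_Q|\Delta|\le\frac{\mathbb E_Q[K]}{2\sqrt m}\;q\Big(\frac{\delta e^{-D}}{eC_0}\Big).
$$

*(c) With $\Lambda=\mathrm{KL}(Q\|P)+\log(C_0/\delta)$,*
$$
\mathbb E_Q|\Delta|\le\sqrt{\mathbb E_Q[K^2]\,\frac{\Lambda+\frac12\log(2\Lambda+2)+1}{2m}}.
$$

*Proof.* We have $2\sqrt m\,\mathbb E_Q|\Delta|=\mathbb E_Q[K]\,\mathbb E_{Q_K}|Z|$. By (3), $\mathbb E_P\varphi(|Z|)\le(C_0/\delta)\mathbb E\varphi(|G|)$ for every nondecreasing $\varphi\ge0$.

(a) For all $\lambda>0$, $\mathbb E_Pe^{\lambda|Z|}\le(2C_0/\delta)e^{\lambda^2/2}$. Apply the Donsker–Varadhan inequality to $Q_K$ and optimise $\lambda$.

(b) The density bound gives $\mathbb E_{Q_K}|Z|\le\int_0^1q(\delta e^{-D}u/C_0)\,du$. The Gaussian tail is log-concave, so $x\mapsto q(e^{-x})$ is concave. Apply Jensen's inequality with $\int_0^1\log(1/u)\,du=1$.

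(c) For $s\in(0,1)$, $\mathbb E_Pe^{sZ^2/2}\le(C_0/\delta)(1-s)^{-1/2}$. The Donsker–Varadhan inequality with $1-s=1/(2\Lambda+2)$ gives $\mathbb E_QZ^2/2\le\Lambda+\frac12\log(2\Lambda+2)+1$. Conclude by Cauchy–Schwarz. ∎

**Remark 4.2** (Comparison with Theorem 2.2). Suppose that the bound of Theorem 2.2 is finite. Let $dP_\alpha\propto\exp(K^2/(2m^{1-2\alpha}))\,dP$ and $\Lambda_\alpha=\mathrm{KL}(Q\|P_\alpha)+\log(1/\delta)$. That bound equals

$$
\frac{\Lambda_\alpha}{m^\alpha}+\frac{\mathbb E_QK^2}{2m^{1-\alpha}}\ \ge\ 2\sqrt{\frac{\Lambda_\alpha\,\mathbb E_QK^2}{2m}}.
$$

Part (c) with the prior $P_\alpha$ is at most $\frac12+o(1)$ times this quantity as $\Lambda_\alpha\to\infty$, even when $\alpha$ was chosen perfectly.

**Remark 4.3** (Comparison with (1)). Since $|\Delta|\le K$, bound (1) is informative only when $\mathrm{KL}(Q\|P)+\log(1/\delta)\le2m$. In that range, (c) is smaller than (1) for every $Q$ once $m$ exceeds a universal constant. The gain from (a) and (4) can be unbounded, because they can be finite when $\mathbb E_QK^2=\infty$ (see Section 6).

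## 5 Sharpness check: bounded losses and lower bounds

For $K\equiv1$, part (a) is McAllester's bound with a constant in place of Maurer's factor $2\sqrt m$. If $Q$ is the prior conditioned on a data-dependent set, then (b) and (2) give more:

$$
\mathbb E_Q|\Delta|\le\sqrt{\frac{\Lambda-\frac12\log(1+\Lambda)+O(1)}{2m}}. \tag{5}
$$

The logarithmic correction is now negative. The next result shows that Theorem 3.2 is sharp, whatever the range function.

**Proposition 5.1.** *Let $\mathcal H=\{1,\dots,n\}$, let $P$ be uniform and let $K$ be arbitrary. Let $\mu$ be uniform on $\{0,1\}^n$ and $\ell(h,z)=K(h)z(h)$.*

*(i) Let $\delta\le1/2$. For large $m$, with probability greater than $\delta$, some point mass $Q$ has*
$$
\mathbb E_Q|\Delta|>\frac{\mathbb E_Q[K]}{2\sqrt m}\,q(2\delta/n).
$$

*(ii) Let $g$ be a bounded nonincreasing density on $(0,1)$, let $g_n$ be its average on the intervals $((j-1)/n,j/n)$, and let $\epsilon>0$. Take $n$ large and then $m$ large. With probability at least $1-\epsilon$, some $Q$ has $(K\,dQ/dP)^*\propto g_n$ and*
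$$
\mathbb E_Q|\Delta|\ge\frac{1-\epsilon}{2\sqrt m}\int_0^1\Big(K\frac{dQ}{dP}\Big)^{*}(u)\,q(u)\,du.
$$

*Proof.* As $m\to\infty$, the $Z_h$ converge in law to independent standard Gaussians.

(i) The probability that $\max_h|Z_h|>q(2\delta/n)$ tends to $1-(1-2\delta/n)^n\ge1-e^{-2\delta}>\delta$.

(ii) Give the predictor $h$ with the $j$-th largest $|Z_h|$ a mass proportional to the $j$-th value of $g_n$ divided by $K(h)$. The rearrangement inequality is then an equality. The empirical decreasing quantile function of $n$ independent copies of $|G|$ converges almost surely to $q$ in $L^1(0,1)$. ∎

For point masses, (4) gives at most $q(\delta/(eC_0n))$ where (i) forces $q(2\delta/n)$. Hence the leading constant and the coefficient $-\frac12$ in (5) are optimal. By (ii), for fixed $\delta$ and any shape of $K\,dQ/dP$, only the constant inside $q$ could be improved.

**Remark 5.2.** Take $K\equiv1$ and $g\propto e^{\lambda q}$ with $\lambda>0$. Since $\int e^{\lambda q}\ge e^{\lambda^2/2}$, we have $\int g\log g\le\lambda\int gq-\lambda^2/2\le\frac12(\int gq)^2$. Applying (ii) to truncations of $g$ shows that a bound on $\mathbb E_Q|\Delta|$ that is a nondecreasing function of $\mathrm{KL}(Q\|P)$ is asymptotically at least $\sqrt{\mathrm{KL}(Q\|P)/(2m)}$. Bound (5) is smaller than this when the divergence is large.

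## 6 The linear regression problem

Let $\mathcal H=\mathbb R^N$ and $\ell(h,(x,y))=|\langle h,x\rangle-y|$, with $\|x\|\le B$ and $|y|\le B'$. Then $K(h)=B\|h\|+B'$. Theorem 6.1 of Haddouche et al. (2020) requires $N\ge6$ and a Gaussian prior of variance below $m^{1-2\alpha}/B^2$. Corollary 4.1 applies in every dimension and to every prior.

For instance, let $P$ have density proportional to $(1+\|h\|^2)^{-(N+\nu)/2}$ with $1<\nu\le2$, and let $Q$ be its translate by a data-dependent $\hat h$. Both (1) and Theorem 2.2, for any $\alpha$, are infinite here. Put

$$
M_1=\mathbb E_P\|h\|,\qquad c_1=\mathbb E_P\big[(1+\|h\|/M_1)\log(1+\|h\|/M_1)\big],
$$

which are finite. We have $dQ/dP\le(1+\|\hat h\|)^{N+\nu}$. By symmetry and Jensen's inequality, $\mathbb E_QK\ge B'+B\max(\|\hat h\|,M_1)$, so $K(h)/\mathbb E_QK\le1+\|h-\hat h\|/M_1$. Part (a) therefore gives, with probability at least $1-\delta$ and for all $\hat h$,

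$$
\mathbb E_Q|\Delta|\le\big(B\|\hat h\|+BM_1+B'\big)\sqrt{\frac{(N+\nu)\log(1+\|\hat h\|)+c_1+\log(2C_0/\delta)}{2m}}.
$$

## 7 Conclusion

Under HYPE, no learning problem is worse than independent predictors with Gaussian gaps, up to the factor $C_0/\delta$ in (3). Two limitations remain. We have not computed $C_0$, and the value our proof would give is too large for numerical certificates. Also, like Theorem 2.2, our bound uses only the range, so variance-sensitive bounds can be better when the loss has small variance.

## A Existing work

### A.1 Casado et al., 2024, and Kuzborskij et al., 2024

Bound (1) is the model-dependent sub-Gaussian bound of Casado et al., with variance proxy $K^2/4$. Kuzborskij et al. use an $f$-divergence of growth $x\sqrt{\log x}$ for bounded losses. The integral in (4) has the same growth, and the observation that such growth suffices for a high-probability PAC-Bayes bound is theirs. Their bound contains logarithms of $m$ and does not have the optimal leading constant.

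### A.2 Wei, 2026

Blanchard and Fleuret (2007) linked randomised prediction to multiple testing. In that language, (3) is a Simes inequality. Wei (2026, Corollary 3.2) proves it with constant $e$ when $(Z_h)$ is exactly a Gaussian vector with standard margins and $P$ is uniform. We claim no novelty for the Gaussian case, which is Lemma B.4 below.

A direct Lindeberg comparison (see Chatterjee, 2006) has error of order $t^3/\sqrt m$ and stops at $t\approx m^{1/6}$. A union bound becomes affordable only beyond $t\approx m^{1/4}$. Sections B.4 to B.6 close this gap. They use a logarithmic energy estimate in the manner of Moser (1964). The summation by parts in Lemma B.4 is the demimartingale argument of Newman and Wright (1982).

## B Proofs

We prove Theorem 3.1. The symbols $\lesssim$, $O(\cdot)$, $c$ and $C$ involve only universal constants. A quantity is *negligible* if it decays faster than every power of $m$. Since $|Z_h|\le2\sqrt m$, we may assume that $m$ exceeds a universal constant.

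Small thresholds are handled by Gaussian comparison and very large ones by a union bound. The remaining thresholds are grouped into short windows. We show that the tail is unlikely to have a peak in one window while being small on average in the next. We then show that all window averages are likely to be small.

### B.1 Reduction to binary losses

**Proposition B.1.** *Let $\mathcal H$ be finite and let $B_1,\dots,B_m$ be i.i.d. in $\{0,1\}^{\mathcal H}$ with mean $\pi$. Put $\varepsilon=2/\sqrt m$, $X_i=\varepsilon(B_i-\pi)$ and $Z=\sum_iX_i$. For any $P$ and $A\ge1$, outside an event of probability $O(1/A)$,*

$$
P\{h:j\le Z_h^2/2<j+1\}\lesssim A\,j^{-1/2}e^{-j}\qquad\text{for all integers }j\ge1. \tag{6}
$$

*Proof of Theorem 3.1 from Proposition B.1.* Summing (6) over $j$ gives (3) in the binary setting. Integrating over thresholds then gives, with probability at least $1-\delta$,

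$$
\mathbb E_P(|Z|-t)_+\le\frac C\delta\,\mathbb E(|G|-t)_+\qquad\text{for all }t\ge0. \tag{7}
$$

In the general setting, draw $h_1,h_2,\dots$ i.i.d. from $P$ and independent uniform variables $U_{ij}$ on $[0,1]$. Set $B_i(j)=\mathbf 1\{U_{ij}\le1-\ell(h_j,z_i)/K(h_j)\}$. Conditionally on $(h_j)$, the binary result applies to the uniform prior on the first $N$ indices. By Fatou's lemma, with probability at least $1-\delta$, its conclusion (7) holds for infinitely many $N$.

Given $\mathcal S$, the binary sums indexed by $j$ are i.i.d. Given also $h_j$, the $j$-th sum has mean $Z_{h_j}$. The law of large numbers at rational $t$ and Jensen's inequality thus give (7) for the original problem.

For $t\ge1$, we have $P\{|Z|>t\}\le t\,\mathbb E_P(|Z|-t+1/t)_+$ and $t\,\mathbb E(|G|-t+1/t)_+\lesssim\mathbb P(|G|>t)$. This proves (3) for $t\ge1$. For $t<1$ it is trivial if $C_0$ is large. ∎

From now on we work in the setting of Proposition B.1. We write $b_h=1-2\pi_h$ and fix

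$$
\gamma=10^{-3},\quad a=10^{-2},\quad p=\log^2m,\quad \eta=m^{-3\gamma},\quad r_0=m^{8\gamma},\quad T_*=m^{1/4}\log m.
$$

### B.2 Four tools

**Lemma B.2.** *For $j\ge1$, put $s_j=b_h^2j+j^2/m$. Then*
$$
\mathbb P(j\le Z_h^2/2<j+1)\lesssim j^{-1/2}e^{-j-cs_j}.
$$

*Proof.* The value $Z_h=x$ corresponds to the empirical frequency $\pi'=\pi_h+x/(2\sqrt m)$. Taylor's formula and $1/(w(1-w))\ge4+4(1-2w)^2$ give, for the binary relative entropy,

$$
m\,\mathrm{kl}(\pi'\|\pi_h)\ge\frac{x^2}2+x^2\int_0^1(1-w)\Big(b_h-\frac{wx}{\sqrt m}\Big)^2dw\ge\frac{x^2}2+\frac{x^2}{42}\Big(b_h^2+\frac{x^2}m\Big).
$$

If $b_h^2+j/m\ge10^{-2}$, then $s_j\gtrsim j$ and Chernoff's bound suffices. Otherwise $\pi'\in[1/4,3/4]$. By Stirling's formula, each of the $O(\sqrt{m/j})$ relevant values then has probability $O(m^{-1/2}e^{-m\,\mathrm{kl}})$. ∎

Fix an even smooth function $y_1$ that equals $x^2/2$ on $[-1,1]$ and satisfies $0\le y_1''\le1$, with $y_1''=0$ outside $[-2,2]$. For $T\ge1$ and $r\ge1$, define

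$$
y(x)=T^2y_1(x/T),\qquad \kappa(s)=\frac1{\cosh(as)},\qquad F(r,x)=\sqrt r\,e^{y(x)}\kappa(y(x)-r).
$$

If $j\le x^2/2<j+1\le T^2/2$, then $F(j,x)\gtrsim\sqrt j\,e^j$. So (6) at such a $j$ follows from $\mathbb E_PF(j,Z_h)\lesssim A$. Subscripts $r$ and $x$ denote derivatives.

**Lemma B.3.**

1. *We have $|\partial_x^jF|\lesssim\min(1+|x|,T)^jF$ for $j\le4$, and $0\le F_x/x\le2F$. For $r\ge50$, $|F_r|\le2aF$.*
2. *The function $F^\gamma$ is even and convex in $x$.*
3. *If $\mathbb P(|\xi|>x)\le2e^{-x^2/2}$ for all $x\ge0$, then $\mathbb Ee^{y(\xi)}\lesssim T^2$. Hence $\mathbb E\sup_{r\le T^2}F(r,\xi)\lesssim T^3$.*
4. *For $r\le T^2/4$, $\mathbb EF(r,G)\lesssim1$. If $T=T_*$, then $\mathbb E[e^{y(Z_h)};|Z_h|>T]$ is negligible and $\mathbb EF(r,Z_h)\lesssim1$ for all $r\ge1$.*

*Proof.* Item 1 follows by differentiation, using $|\kappa'|\le a\kappa$ and $|y'|\le\min(|x|,2T)$.

For item 2, $F^\gamma$ is increasing and convex as a function of $y$, because $\gamma(1+\kappa'/\kappa)^2+(\log\kappa)''\ge\gamma(1-a)^2-a^2\ge0$.

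For item 3, integrate the tail and use $x^2/2-y(x)\ge(|x|-2T)_+^2/2$.

For item 4, the values $|x|\le T$ contribute $O\big(\sum_{j\ge0}\sqrt{r/(j+1)}\,\kappa(j-r)\big)=O(1)$, by Lemma B.2 or the Gaussian tail bound. For $|G|>T$, use $\kappa(y-r)\le2e^{-aT^2/4}$ and item 3. For $|Z_h|>T_*$, use Lemma B.2 with $s_j\gtrsim\log^4m$, together with $y(Z_h)\le2m$. ∎

**Lemma B.4.** *Let $Y$ be a centred Gaussian vector in $\mathbb R^{\mathcal H}$ with variances $\sigma_h^2\le1$, and let $A\ge1$. Each of the following holds with probability at least $1-1/A$:*

1. *$\mathbb E_P[\cosh(tY_h)e^{-t^2\sigma_h^2/2}]\le A$ for all $t\ge0$;*
2. *$\mathbb E_P\varphi(Y_h)\le A\,\mathbb E\varphi(G)$ for all even convex $\varphi\ge0$.*

*Proof.* Let $N(t)=\mathbb E(|G|-t)_+$. Let $f_t(Y)$ be either the average in item 1 or $\mathbb E_P(|Y_h|-t)_+/N(t)$. Every $\varphi$ in item 2 is a nonnegative constant plus a mixture of functions $(|x|-t)_+$. It therefore suffices to bound $\sup_tf_t$.

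Anderson's (1955) inequality states that $x\mapsto\mathbb P(Y'+xv\in\mathcal C)$ is even and nonincreasing in $|x|$ when $Y'$ is centred Gaussian and $\mathcal C$ is symmetric and convex. So $\mathbb P(Y\in\mathcal C\mid Y_h)$ is a nonincreasing function of $|Y_h|$.

We deduce that $t\mapsto\mathbb E[f_t\mathbf 1_{\mathcal C}]$ is nonincreasing. Indeed, for each $h$ with $\sigma_h>0$, the law of $|Y_h|$ tilted by $\cosh(tY_h)$ or by $(|Y_h|-t)_+$ increases with $t$ in likelihood-ratio order. The total mass is $1$ in the first case. In the second it is $\sigma_hN(t/\sigma_h)/N(t)\le1$, which is nonincreasing because $N$ is decreasing and log-concave.

Take $t_1<\dots<t_n$. The sets $\mathcal C_k=\{\max_{j\le k}f_{t_j}\le A\}$ are symmetric and convex, and $\mathcal C_0$ is the whole space. Hence

$$
A\,\mathbb P(Y\notin\mathcal C_n)\le\sum_k\mathbb E f_{t_k}(\mathbf 1_{\mathcal C_{k-1}}-\mathbf 1_{\mathcal C_k})\le\mathbb Ef_{t_1}+\sum_{k<n}\mathbb E(f_{t_{k+1}}-f_{t_k})\mathbf 1_{\mathcal C_k}\le1.
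$$

Continuity in $t$ completes the proof. ∎

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\Phi(u)=1-\prod_{k=1}^n\chi_0(u_k)$.

**Lemma B.5.** *Let $u\in[0,\infty)^n$ and let $\beta,\tilde\beta$ be random vectors. With coordinatewise products, $|\mathbb E\Phi(u+(1+u)\beta)-\mathbb E\Phi(u+(1+u)\tilde\beta)|$ is at most a constant times*

$$
\sum_k|\mathbb E\beta_k-\mathbb E\tilde\beta_k|+\sum_{k,l}|\mathbb E\beta_k\beta_l-\mathbb E\tilde\beta_k\tilde\beta_l|+n^2\sum_k\mathbb E\big(|\beta_k|^3+|\tilde\beta_k|^3\big).
$$

*Proof.* On $\{\|\beta\|_\infty\le1/2\}$, a nonzero derivative in $\beta_k$ forces $1+u_k\le6$. So all partial derivatives of order at most three are bounded there, and the second-order Taylor remainder at $0$ is $O(\|\beta\|_1^3)$. Outside this set the same estimate follows from $0\le\Phi\le1$. Finally, $\|\beta\|_1^3\le n^2\sum_k|\beta_k|^3$. ∎

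### B.3 Small and very large thresholds

By Lemma B.2, $\sum_{j>T_*^2/8}\sqrt j\,e^j\,\mathbb P(j\le Z_h^2/2<j+1)$ is negligible. Markov's inequality gives (6) for $j>T_*^2/8$.

For $j\le r_0$, take $T=m^{5\gamma}$ and $u_j=\mathbb E_PF(j,Z_h)/A$. There are $n\le T^2$ such indices. Replace the $X_i$ one at a time by independent centred Gaussian vectors with the same covariance. At each step, condition on the other summands, and let $u_j$ be computed from them alone.

Put $\theta_j=u_j/(1+u_j)$. By Lemma B.3(1), the remainder in the second-order expansion of $F(j,x+x')$ is $O(T^3|x'|^3e^{CT|x'|}F(j,x))$. By Minkowski's inequality, the two relative increments in Lemma B.5 have $L^3$ norms $O(\theta_jT\varepsilon)$. Their means agree up to $O(\theta_j(T\varepsilon)^3)$, and their second moments up to $O(\theta_j\theta_l(T\varepsilon)^3)$.

By Hoeffding's lemma and Lemma B.3(3), $\mathbb E\theta_j\lesssim T^3/A$ at every step. The total change in $\mathbb E\Phi$ is thus

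$$
O\big(m\,n^3(T\varepsilon)^3T^3/A\big)=O\big(T^{12}m^{-1/2}/A\big)=O(1/A).
$$

For the Gaussian sum, $\mathbb E\Phi\lesssim1/A$ by Lemmas B.4(2) and B.3(2, 4). This proves (6) for $j\le r_0$.

### B.4 An energy estimate

For the rest of the proof $T=T_*$. For $r\ge r_0$ define

$$
u(r)=\mathbb E_PF(r,Z_h)/A,\qquad g=1+u,\qquad w=\log g,\qquad\theta=u/g.
$$

Then $\mathbb Eu\lesssim1/A$ and $|u_r|\le2au$. The function $u$ and its derivatives decay exponentially as $r\to\infty$.

Let $X_i'$ be independent copies of the $X_i$, let $\xi_i=X_i'-X_i$, and let $\mathbb E'$ denote the average over the copies. For functions of $Z$, write $D_if=f(Z+\xi_i)-f(Z)$ and

$$
Lf=\sum_i\mathbb E'D_if,\qquad \mathcal E(f,f')=-\mathbb E[fLf']=\tfrac12\sum_i\mathbb E[D_if\,D_if'],\qquad\mathcal E(f)=\mathcal E(f,f).
$$

**Lemma B.6.** *We have*

$$
(\theta-\theta_r)_r=-\frac{L\theta}{2r}+e_1+e_2,\qquad\text{where}\quad |e_2|\lesssim\frac pr,\qquad\int_{r_0}^\infty\Big(\frac{\mathcal E(\theta)}r+\mathbb E|e_1|\Big)dr\lesssim\frac1A. \tag{8}
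$$

*Proof.* **Step 1: an equation for $u$.** Counting the summands that can move up or down gives, at $Z_h=x$,

$$
LF=\Big(1-b_h^2+\frac{b_hx}{\sqrt m}\Big)\frac{F(x+\varepsilon)-2F(x)+F(x-\varepsilon)}{\varepsilon^2}-x\,\frac{F(x+\varepsilon)-F(x-\varepsilon)}{2\varepsilon}.
$$

Suppose that $|x|\le T$ and $j\le x^2/2<j+1$. By Lemma B.3(1), $LF=F_{xx}-xF_x+O(s_{j+1}F)$. By Lemma B.2, the expectation of this error, integrated against $dr/r$, is $O\big(1+\sum_{j\ge1}s_je^{-cs_j}/j\big)$. This is $O(1)$ because $2s_j\le s_{2j}\le4s_j$.

For $|x|\le T$, direct differentiation gives

$$
F_{xx}-xF_x=2r(F_{rr}-F_r)+\sqrt r\,e^y\nu'(y-r)+\frac F{2r},\qquad\nu(s)=2s\kappa'(s)+(2s+1)\kappa(s).
$$

Let $\tilde\nu(s)=\nu(s)\chi_0(|s|/p)$ and $v=\mathbb E_P[\sqrt r\,e^y\tilde\nu(y-r)]/A$, with $y=y(Z_h)$. Then $|\tilde\nu|+|\tilde\nu'|\lesssim p\kappa$, and $\int|\nu'-\tilde\nu'|$ is negligible. The values $|Z_h|>T$ also contribute negligibly, by Lemma B.3(4). Hence

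$$
Lu=2r(u_{rr}-u_r)-v_r+e_0,\qquad |v|+|v_r|\lesssim pu,\qquad\int_{r_0}^\infty\mathbb E|e_0|\,\frac{dr}r\lesssim\frac1A. \tag{9}
$$

Here $e_0$ collects the errors above and the term $(u+v)/(2r)$.

**Step 2: two identities.** Dividing (9) by $2rg$ gives

$$
\frac{Lg}{2rg}=w_{rr}+w_r^2-w_r+\frac{e_0-v_r}{2rg}. \tag{10}
$$

By exchangeability of $X_i$ and $X_i'$,

$$
\Gamma(r):=\mathbb E[Lg/g]=\sum_i\mathbb E[\cosh(D_iw)-1]\ge\mathcal E(w)\ge\mathcal E(\theta).
$$

Write $\langle\cdot\rangle=\int_{r_0}^\infty\mathbb E[\cdot]\,dr$, $\mathcal D=\int_{r_0}^\infty\Gamma\,dr/(2r)$ and $\mathcal I=\langle w_r^2\rangle$. By Cauchy–Schwarz,

$$
\langle p\theta|w_r|/r\rangle\lesssim p\,r_0^{-1/2}\sqrt{\mathcal I/A}=o(1)(\mathcal I+1/A). \tag{11}
$$

Apply $\langle\cdot\rangle$ to (10) and integrate the $v_r$ term by parts. The boundary terms and $\langle|v|/(r^2g)\rangle$ are $O(1/A)$, and (11) controls $\langle vw_r/(rg)\rangle$. Thus $\mathcal D\le2\mathcal I+C/A$.

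Exchangeability also gives

$$
\mathbb E[w_rLg/g]=\tfrac12\sum_i\mathbb E\big[(2w_r+D_iw_r)(\cosh(D_iw)-1)\big]-\tfrac12\Gamma'\ \ge\ -2a\Gamma-\tfrac12\Gamma'.
$$

Multiply (10) by $w_r$ and apply $\langle\cdot\rangle$. We have $\langle w_rw_{rr}\rangle\le0$, $\langle w_r^3\rangle\le2a\mathcal I$ and $\int\Gamma'\,dr/r\le\int\Gamma\,dr/r^2\le2\mathcal D/r_0$. With (11), this gives $\mathcal I\le3a(\mathcal I+\mathcal D)+C/A$. The two inequalities together show that $\mathcal D+\mathcal I\lesssim1/A$.

**Step 3: the equation for $\theta$.** Dividing (9) by $2rg^2$ gives the identity in (8), with

$$
e_1=\frac{2w_r^2}g-\frac1{rg}\sum_i\mathbb E'[\cosh(D_iw)-1]+\frac{e_0}{2rg^2},\qquad e_2=-\frac{v_r}{2rg^2}.
$$

The estimates in (8) follow from (9) and Step 2. ∎

### B.5 Isolated peaks are rare

Let $r_k=r_0(1+\eta)^k$ and $J_k=[r_k,r_{k+1}]$. Let $n$ be the first index with $r_n\ge T^2/8$. Then $n\le m^{4\gamma}$ and $r_{n+1}\le T^2/4$. Write $\bar\theta_k$ for the average of $\theta$ over $J_k$.

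The next lemma removes the deviation of one predictor from the vector $Z$ without worsening Hoeffding's bound for any other predictor.

**Lemma B.7.** *Suppose $0<\pi_h<1$. Put $x_i=X_i(h)$, $\sigma^2=\operatorname{Var}Z_h$ and*

$$
U^h=\sum_i\mathbb E'[\xi_i(h)\,\xi_i],\qquad c_h=\frac{Z_h}{\sigma^2+\sum_ix_i^2},\qquad \hat Z^h=Z-c_hU^h.
$$

*Given $x_1,\dots,x_m$, every coordinate of $\hat Z^h$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$.*

*Proof.* Let $\Sigma=m\,\mathbb E[x_1X_1]$, so that $U^h=\Sigma+\sum_ix_iX_i$. Since $x_i$ takes two values, $\mathbb E[X_i\mid x_i]=x_i\Sigma/\sigma^2$. With $Y_i=X_i-\mathbb E[X_i\mid x_i]$, the multiples of $\Sigma$ cancel and

$$
\hat Z^h=\sum_i(1-c_hx_i)Y_i.
$$

Given $(x_i)$, the $Y_i$ are independent and centred, and each coordinate lies in an interval of length $\varepsilon$. Moreover,

$$
\sum_i(1-c_hx_i)^2=m-2c_hZ_h+c_h^2\sum_ix_i^2\le m.
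$$

Hoeffding's inequality gives the claim. ∎

**Lemma B.8.** *We have*
$$
\sum_{k=0}^{n-1}\mathbb P\Big(\sup_{J_k}u\ge16,\ \bar\theta_{k+1}\le\tfrac14\Big)\lesssim\frac1A.
$$

*Proof.* Fix $k$ and write $\bar\theta=\bar\theta_{k+1}$. On $J=J_k\cup J_{k+1}$, define

$$
V(r)=\int_{r_k}^{\min(r,r_{k+1})}(u/8)^p,\qquad\psi=\frac V{1+V},\qquad\chi=\frac1p\log\big(1+e^{p(1/2-\bar\theta)}\big),\qquad\Psi=\tau\chi\psi.
$$

Here $\tau(r)$ equals $1$ on $J_k$ and decreases linearly to $0$ across $J_{k+1}$. Put $\psi_*=\psi(r_{k+1})$. Then $0\le\Psi\le\chi\psi_*\le1$, and $\Psi$ vanishes at both ends of $J$.

On the event in the lemma, $u\ge8$ on a subinterval of $J_k$ of length one, so $\chi\psi_*\ge1/8$. We shall bound $\mathbb E[\chi\psi_*]$ by testing (8) against $\Psi$.

**Step 1: the time derivative.** We have $|\theta_r|\le0.01$ and $\theta-\theta_r\ge0$. Where $u\ge4$, we have $\theta\ge0.8$. The set $\{u<4\}$ contributes at most $2^{-p}\int_{J_k}u$ to $\psi_*$. Therefore

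$$
\int_J(\theta-\theta_r)\Psi_r\,dr\ge\chi\psi_*(0.78-\bar\theta)-2^{-p}\int_{J_k}u.
$$

If $\bar\theta>0.6$, then $\chi\le e^{-p/10}$. In all cases $\psi_*\le V(r_{k+1})^{1/p}\lesssim\int_{J_k}u$, which has expectation $O(m/A)$. Integrating by parts and using (8) gives

$$
0.1\,\mathbb E[\chi\psi_*]\le-\int_J\mathcal E(\Psi,\theta)\frac{dr}{2r}+\int_J\mathbb E|e_1|\,dr+Cp\eta\,\mathbb E[\chi\psi_*]+\frac C{\sqrt m\,A}. \tag{12}
$$

**Step 2: from differences to gradients.** Regard all these quantities as functions of $Z\in\mathbb R^{\mathcal H}$. In directions of supremum norm at most one, Lemma B.3(1) gives

$$
|\partial^j\theta|+|\partial^j\bar\theta|\lesssim T^j\quad(j\le3),\qquad |\partial^j\Psi|\lesssim(pT)^j\Psi\quad(j\le2).
$$

Since $\|\xi_i\|_\infty\le\varepsilon$ and $pT\varepsilon=o(1)$, the function $\Psi$ changes by a bounded factor along a jump.

The trapezoid rule gives $D_i\theta=\frac12(\nabla\theta(Z)+\nabla\theta(Z+\xi_i))\cdot\xi_i+O(T^3\varepsilon^3)$. By exchangeability,

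$$
\mathcal E(\Psi,\theta)=\tfrac12\sum_i\mathbb E[D_i\Psi\;\nabla\theta\cdot\xi_i]+O(pT^4/m)\,\mathbb E\Psi.
$$

Next,

$$
D_i\Psi=\tau\chi\,\nabla\psi\cdot\xi_i-\omega\,\nabla\bar\theta\cdot\xi_i+O(p^2T^2\varepsilon^2\Psi),\qquad 0\le\omega\le\min(1,p\Psi).
$$

Also $\nabla\theta\cdot\xi_i=D_i\theta+O(T^2\varepsilon^2)$, and likewise for $\bar\theta$. Bound each product arising from the last two terms of $D_i\Psi$ by a sum of squares, and use $T^4/m=p^2$. This yields

$$
\mathcal E(\Psi,\theta)\ge\tfrac12\mathcal M-C\big(\mathcal E(\theta)+\mathcal E(\bar\theta)\big)-Cp^6\,\mathbb E\Psi, \tag{13}
$$

where

$$
\mathcal M=\sum_i\mathbb E\big[\tau\chi(\nabla\psi\cdot\xi_i)(\nabla\theta\cdot\xi_i)\big]=\mathbb E\Big[\frac{\tau\chi}{Ag^2}\,\nabla\psi\cdot\mathbb E_P\big[F_x(r,Z_h)U^h\big]\Big].
$$

**Step 3: convexity.** The function $W=V^{\gamma/p}$ is convex in $Z$. Indeed, it is a multiple of an $L^{p/\gamma}(dr)$ norm of an $L^{1/\gamma}(P)$ norm of the nonnegative convex functions $F^\gamma$. Hence

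$$
\nabla\psi\cdot(Z-\hat Z^h)=\frac p\gamma\,\frac{\psi(1-\psi)}W\,\nabla W\cdot(Z-\hat Z^h)\ge-\frac p\gamma\,\frac\psi W\,W(\hat Z^h).
$$

Predictors with $Z_h=0$ contribute nothing to $\mathcal M$. For the others, $F_xU^h=(F_x/c_h)(Z-\hat Z^h)$. Since $\sigma^2+\sum_ix_i^2\le5$, Lemma B.3(1) gives $0\le F_x/c_h\le10F$.

Distinguishing $W\ge1/2$ from $W<1/2$ gives $\psi/W\le2\psi+2^{-p}\le3$. We also have

$$
W(\hat Z^h)\le m^{2\gamma}+m^{2\gamma-2}\,W(\hat Z^h)^{1/\gamma}.
$$

By Lemmas B.7 and B.3(3), $\mathbb E[W(\hat Z^h)^{1/\gamma}\mid(x_i)]\lesssim T^3\le m$, and $F(r,Z_h)$ is a function of $(x_i)$. Using $u/g^2\le1$ and $\mathbb EF\lesssim1$, we obtain

$$
\mathcal M\ge-Cp\,m^{2\gamma}\,\mathbb E\Psi-\frac C{\sqrt m\,A}. \tag{14}
$$

**Step 4: summation.** Insert (13) and (14) into (12). We have $\int_Jdr/r\le2\eta$ and $\eta\,p^6m^{2\gamma}=o(1)$, so all multiples of $\mathbb E[\chi\psi_*]$ on the right are absorbed by the left. By Jensen's inequality, $\mathcal E(\bar\theta)$ is at most the average of $\mathcal E(\theta)$ over $J_{k+1}$. Thus

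$$
\mathbb E[\chi\psi_*]\lesssim\int_J\Big(\frac{\mathcal E(\theta)}r+\mathbb E|e_1|\Big)dr+\frac1{\sqrt m\,A}.
$$

Sum over $k$ and use (8). ∎

### B.6 Window averages are small

**Lemma B.9.** *We have $\mathbb P(\max_{1\le k\le n}\bar\theta_k>1/4)\lesssim1/A$.*

*Proof.* **Step 1: reduction to products.** For $0\le t\le T$, put

$$
M(t)=\tfrac12\,\mathbb E_P\Big[\prod_i(1+tX_i(h))+\prod_i(1-tX_i(h))\Big].
$$

The first product is an exponential function of $Z_h$ with mean one. By Hoeffding's lemma it is at least $e^{t'Z_h-t'^2/2}$, where

$$
t'=\frac1\varepsilon\log\frac{1+t\varepsilon(1-\pi_h)}{1-t\varepsilon\pi_h}=t+O\big(t^2\varepsilon|b_h|+t^3\varepsilon^2\big).
$$

It is therefore $\gtrsim e^{Z_h^2/2}$ when $|b_h|\le1/p$ and $Z_h=t+O(1)$. The second product handles $Z_h=-t+O(1)$.

Consider the part of $\int_{r_0}^{r_{n+1}}u\,dr$ coming from $|b_h|>1/p$ or $|y(Z_h)-r|>\sqrt r$. By Lemmas B.2 and B.3(3), its expectation is a negligible multiple of $1/A$. We discard the event that it exceeds $1$.

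Cut each $J_k$ into equal cells of length between $\sqrt{r_k}$ and $2\sqrt{r_k}$. This is possible because $\eta\sqrt{r_0}\ge1$. The estimates above and $\int\kappa\lesssim1$ show that the average of $u$ over a cell is at most $CM(t)/A+1/16$, for every $t$ with $t^2/2$ in the cell.

If $\bar\theta_k>1/4$, then $u$ has average at least $1/8$ on at least one eighth of the cells. On those cells $M(t)\gtrsim A$. Draw $t_1,\dots,t_n$ independently of the data, with $t_k^2/2$ uniform on $J_k$. After rescaling $A$, it suffices to show that for all $A\ge1$,

$$
\mathbb E\,\Phi\big(M(t_1)/A,\dots,M(t_n)/A\big)\lesssim1/A. \tag{15}
$$

**Step 2: hybrid products.** Include the sign $\pm$ in the index $h$ and in the prior. Let $\rho(h,h')=\mathbb E[Z_hZ_{h'}]$. Then $|\rho|\le1$, and all entrywise powers of $\rho$ are positive semidefinite.

We shall replace each *binary factor* $1+tX_i(h)$ by a *Gaussian factor* $\exp(tG_i(h)-t^2\rho(h,h)/(2m))$, where $G_i\sim\mathcal N(0,\rho/m)$. Once all factors are replaced, (15) holds by Lemma B.4(1).

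A *hybrid* $\Pi_h(t)$ is a product of at least $m-1$ independent factors of either kind. For a hybrid, redefine $g=1+\mathbb E_P\Pi_h/A$ and $\theta=1-1/g$, and set

$$
\Omega_j(t)=\frac{\mathbb E_{P\otimes P}[\Pi_h\Pi_{h'}\,\rho(h,h')^j]}{(Ag)^2}\in[0,\theta^2],\qquad j=1,2.
$$

Note that $\mathbb E\theta\le1/A$. We claim that every hybrid satisfies

$$
\int_0^Tt^2\,\mathbb E\Omega_1\,\frac{dt}t\lesssim\frac{p^2}A. \tag{16}
$$

Let $\mathcal L$ be the sum of the resampling generators of the binary factors and the Ornstein–Uhlenbeck generators of the Gaussian factors. On each factor its generator acts as $-t\partial_t$, so $\mathcal Lg=-t\partial_tg$. Hence

$$
\int_0^T\mathbb E[\mathcal Lg/g]\,\frac{dt}t\le\log g(0)\le\frac1A.
$$

Each Gaussian factor contributes $(t^2/m)\,\mathbb E\Omega_1$ to $\mathbb E[\mathcal Lg/g]$. The $i$-th binary factor contributes

$$
\mathbb E\,\frac{(g'-g)^2}{2gg'}\gtrsim\frac{t^2}m\,\mathbb E\Omega_1^{(i)},
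$$

where $g'$ is $g$ with that factor resampled and $\Omega_1^{(i)}$ is computed without it. The factor equals $1+O(t\varepsilon)$. The triangle inequality for the seminorm defined by $\rho$ therefore gives $\Omega_1\lesssim\Omega_1^{(i)}+t^2\varepsilon^2\theta^2$. Summing over the factors,

$$
t^2\,\mathbb E\Omega_1\lesssim\mathbb E[\mathcal Lg/g]+\frac{t^4}{mA},
$$

which proves (16).

To bound $\Omega_2$, append $l=\lceil m^{1/4}\rceil$ Gaussian factors and mark the new hybrid by $+$. Put $\zeta=lt^2/m\le1$. Conditionally on the original hybrid,

$$
\mathbb E\big[(g^+/g)^2\,\Omega_1^+\big]=\frac{\mathbb E_{P\otimes P}[\Pi_h\Pi_{h'}\,\rho\,e^{\zeta\rho}]}{(Ag)^2}\ge\zeta\,\Omega_2.
$$

Splitting according to whether $g^+\le2g$ gives $(g^+/g)^2\Omega_1^+\le4\Omega_1^++4(g^+/g-1)^4$. By Minkowski's inequality, $g^+/g-1$ has conditional $L^4$ norm $O(\theta\sqrt\zeta)$. So $\zeta\,\mathbb E\Omega_2\lesssim\mathbb E\Omega_1^++\zeta^2/A$, that is,

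$$
\frac{t^4}m\,\mathbb E\Omega_2\lesssim\frac{t^2\,\mathbb E\Omega_1^+}l+\frac{l\,t^6}{m^2A}. \tag{17}
$$

**Step 3: replacement.** At each replacement, condition on $(t_k)$ and on the hybrid formed by the other $m-1$ factors. The relative increments in Lemma B.5 are

$$
\beta_k=\frac{\mathbb E_P[\Pi_h(t_k)\,(\text{new factor}-1)]}{A\,g(t_k)}.
$$

They have mean zero for both kinds of factor.

The covariance kernels of the two kinds differ by $e^{tt'\rho/m}-1-tt'\rho/m$, which lies in $[0,(tt'\rho/m)^2]$. By Cauchy–Schwarz for the kernel $\rho^2$, the second moments at $t$ and $t'$ differ by at most $(t^4\Omega_2(t)+t'^4\Omega_2(t'))/m^2$.

The binary increment is bounded by $t\varepsilon$ and has variance $t^2\Omega_1/m$. The Gaussian increment is a Gaussian variable with that variance, plus a remainder of $L^3$ norm $O(\theta t^2/m)$. Both third absolute moments are thus $O(t^3\Omega_1m^{-3/2}+\theta t^6m^{-3})$.

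By Lemma B.5, (17) and $t_k\le T$, one replacement changes $\mathbb E\Phi$, given $(t_k)$, by at most

$$
C\,n^2p^3m^{-5/4}\sum_k\Big(t_k^2\,\mathbb E\Omega_1(t_k)+t_k^2\,\mathbb E\Omega_1^+(t_k)+\frac1A\Big).
$$

The density of $t_k$ is $O(1/(\eta t))$. Averaging over $(t_k)$ with (16) and summing over the $m$ replacements gives a total change of

$$
O\big(n^3\eta^{-1}p^5m^{-1/4}/A\big)=O(1/A),
$$

because $n^3/\eta\le m^{15\gamma}$. This proves (15). ∎

### B.7 Proof of Proposition B.1

By Lemmas B.8 and B.9, outside an event of probability $O(1/A)$, we have $u<16$ on $[r_0,r_n]$. This gives (6) for $r_0\le j\le T_*^2/8$. Section B.3 covers all other $j$. Proposition B.1 follows, and with it Theorem 3.1. ∎
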